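# DISPERSION-FREE SPHERING: A CHARACTERIZATION AND APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sphering rule assigns to each positive definite $S$ a matrix $B(S)$ with $B(S)SB(S)^\tau=I$. We ask when the sphered sample has a distribution free from the population dispersion $\Sigma$. Consider sphering by the sample covariance, a continuously differentiable rule, and a $p$-variate elliptical population with no atom at its centre and with finite moments of order $p(p+1)$. The distribution is then free from $\Sigma$ for infinitely many sample sizes if and only if the population is normal or the rule is pivotal. The latter means that $B(S)\Sigma B(S)^\tau$ has a distribution free from $\Sigma$ when $S$ is Wishart. The main result is that every pivotal rule which is continuously differentiable on some open set gives, up to a fixed orthogonal transformation, the same distribution as the lower triangular rule. A continuously differentiable pivotal rule which is invariant under changes of units is itself triangular, up to such a transformation and the order of the variables.

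*Key words and phrases*: Sphering, pivotal quantity, Wishart distribution, elliptical distribution, hyperbolic polynomial, projection pursuit.

## 1. Introduction

Data are centred and sphered so that later analysis will not depend on location and dispersion. Let $X_n=(x_1,\ldots,x_n)$ be a sample of $p$-vectors, $p\ge2$, with sample mean $\mu_n$ and sample covariance $\Sigma_n$ (divisor $n$). A *rule* is a Borel map $B$ from the positive definite matrices to the $p\times p$ matrices such that $B(S)SB(S)^\tau=I$. The sphered sample is

$$Z_n=B(\Sigma_n)(X_n-\mu_n\mathbf 1^\tau).\tag{1.1}$$

Familiar rules are the lower triangular rule $B_L$ (the inverse of the Cholesky factor), the square root decomposition (SRD) $S^{-1/2}$, and the principal component rule of Friedman (1987). They are compared in Li and Zhang (1998) and Kessy *et al.* (2018).

Zhang ((1998), Theorem 3.1) proved that, for an elliptical population, the maximum over all directions of a projection pursuit (PP) index of $Z_n$ has a distribution free from the population dispersion $\Sigma$. His argument is that the maximum does not depend on the rule, and that the distribution of $Z_n$ is free from $\Sigma$ for the rule $B_L$. For which other rules does the sphered sample itself have this property?

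The answer depends on the population dispersion expressed in the sphered coordinates. Call a rule *pivotal* if the distribution of

$$M=B(S)\Sigma B(S)^\tau,\qquad S\sim W_p(m,\Sigma),\quad m\ge p,\tag{1.2}$$

is free from $\Sigma$. Triangular pivots for the Wishart distribution go back to Mauldon (1955). Olkin and Rubin (1964) showed that the multivariate $t$ and $F$ statistics formed with a triangular root have distributions free from $\Sigma$, and Davis (1967) showed by an example that this fails for the symmetric root. These results, the closest that we know, concern particular rules. Pivots in general are far from unique (Tukey (1957)), and Example 4 below gives an infinite-dimensional family of pivotal rules.

We prove that there is nevertheless essentially one possible distribution. A pivotal rule that is continuously differentiable on some open set reproduces the distribution given by $B_L$, up to a fixed orthogonal transformation. We also prove, for continuously differentiable rules and under a moment condition, that a non-pivotal rule removes $\Sigma$ from a non-normal elliptical sample without a central atom for at most finitely many $n$. We do not list all pivotal rules.

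Section 2 contains the results on pivotal rules and some examples. Section 3 applies them to the sphered sample. All proofs of theorems and propositions are in Section 4.

We use the following notation. Let $\mathcal S$ be the space of real symmetric $p\times p$ matrices, of dimension $d=p(p+1)/2$, with inner product $\langle H,K\rangle=\operatorname{tr}HK$ and norm $\|\cdot\|$. Let $\mathcal P\subset\mathcal S$ be the positive definite cone, and let $|S|=\det S$. The measure $\omega(dS)=|S|^{-(p+1)/2}dS$ on $\mathcal P$ is invariant under $S\mapsto ASA^\tau$ for nonsingular $A$, and under inversion. For a subspace $V\subset R^p$ with orthonormal basis matrix $C$, put $\Delta_V(M)=|C^\tau MC|$. The leading principal minors are $\Delta_1,\ldots,\Delta_p$.

## 2. Pivotal sphering rules

### 2.1 *The distribution of the pivot*

Let $\lambda_\Sigma$ be the image of $\omega$ under

$$\Phi_\Sigma(S)=B(S)\Sigma B(S)^\tau .$$

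Since $\Phi_\Sigma(S)$ has the eigenvalues of $S^{-1}\Sigma$, the measures $\lambda_\Sigma$ and $\omega$ agree on orthogonally invariant sets. In particular, $\lambda_\Sigma$ is locally finite. The matrix (1.2) has distribution

$$c_m|M|^{-m/2}\exp(-\tfrac12\operatorname{tr}M^{-1})\,\lambda_\Sigma(dM).$$

Thus $B$ is pivotal iff $\lambda_\Sigma$ is free from $\Sigma$, and the choice of $m$ is immaterial. The rule $B_L$ is pivotal, since it satisfies $\Phi_{LL^\tau}(LSL^\tau)=\Phi_I(S)$ for lower triangular $L$ with positive diagonal.

Write $W(S)=B(S)^{-1}$. Where $B$ is $C^1$, define $q_S(M)$ to be the Jacobian determinant at $S$ of the map

$$\Psi_M(S)=W(S)MW(S)^\tau .$$

To compute it, let $\Xi_S(H)=W^{-1}dW$, where $dW$ is the derivative of $W$ at $S$ in the direction $WHW^\tau$. Then $\Xi_S(H)+\Xi_S(H)^\tau=H$, and

$$q_S(M)=\det\{\mathcal S\ni H\mapsto \Xi_S(H)M+M\Xi_S(H)^\tau\}.\tag{2.1}$$

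So $q_S$ is a homogeneous polynomial of degree $d$, with $q_S(I)=1$ and with coefficients continuous in $S$. We write $q_S^{(k)}(H)$ for the part of $q_S(I+H)$ of degree $k$ in $H$.

**THEOREM 2.1.** *Let $B$ be a pivotal rule which is $C^1$ on a nonempty open set $\mathcal U\subset\mathcal P$. Then there is an orthogonal matrix $O$ such that*

$$q_S(M)=\prod_{k=1}^p\Delta_k(O^\tau MO),\qquad S\in\mathcal U,$$

*and $B$ has the same measure $\lambda_\Sigma$ as $OB_L$. Hence (1.2) is distributed as $O(L^\tau L)^{-1}O^\tau$, where $L$ is the Cholesky factor of a $W_p(m,I)$ matrix.*

*Remark 2.1.* Let $S^*\sim W_p(m^*,\Sigma)$, $m^*\ge p$, be independent of $S$. Given $S$, the matrix $F$ statistic $B(S)S^*B(S)^\tau$ is $W_p(m^*,M)$. By the uniqueness theorem for Laplace transforms, its density determines the distribution of $M$. Theorem 2.1 therefore gives a converse to the result of Olkin and Rubin. For a rule that is $C^1$ on some open set, if this statistic has a distribution free from $\Sigma$, it has their distribution up to a fixed orthogonal conjugation.

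The next proposition reduces pivotality to a local calculation.

**PROPOSITION 2.1.** *A rule which is $C^1$ on $\mathcal P$ is pivotal iff $q_S$ does not depend on $S$.*

### 2.2 *Invariant rules*

Call a rule *unit-free* if $B(DSD)=B(S)D^{-1}$ for all positive diagonal $D$. This says that $Z_n$ is unchanged when the units of the variables are changed.

**THEOREM 2.2.** *A unit-free rule which is $C^1$ on $\mathcal P$ is pivotal iff*

$$B(S)=O\,B_L(\Pi S\Pi^\tau)\,\Pi,\qquad S\in\mathcal P,$$

*for a fixed orthogonal matrix $O$ and a fixed permutation matrix $\Pi$.*

The usual objection to $B_L$ is that it treats the variables asymmetrically. For $p\ge3$ this cannot be avoided.

**PROPOSITION 2.2.** *Let $p\ge3$. Suppose that $B$ is $C^1$ on some nonempty open set and that $B(\Pi S\Pi^\tau)=\Pi B(S)\Pi^\tau$ for all $S$ and all permutation matrices $\Pi$. Then $B$ is not pivotal.*

### 2.3 *Examples*

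Let $S=A\operatorname{diag}(l_1,\ldots,l_p)A^\tau$ be a spectral decomposition, and write $q_S^{(1)}(H)=\langle v(S),H\rangle$. If $\Xi_S(H)_{ij}=w_{ij}H_{ij}$ for all $i,j$, then (2.1) shows that $v(S)$ is diagonal, with entries $1+\sum_{j\ne i}w_{ji}$.

*Example 1. SRD.* For diagonal $S$, the symmetry of $dW$ gives $w_{ij}=\sqrt{l_j}/(\sqrt{l_i}+\sqrt{l_j})$. By orthogonal equivariance,

$$v(S)=A\operatorname{diag}(v_1,\ldots,v_p)A^\tau,\qquad v_i=\frac12+\sum_{j=1}^p\frac{\sqrt{l_i}}{\sqrt{l_i}+\sqrt{l_j}}.$$

Since $v_i>v_j$ iff $l_i>l_j$, the matrices $v(S)$ and $S$ have the same eigenspaces. Also, $(v_i-1)$ is the gradient of $\sum_{i<j}\log(e^{t_i}+e^{t_j})$ at $t_i=\frac12\log l_i$. The Hessian of this function is nonnegative definite, with null space spanned by $\mathbf 1$. Hence $v(S)=v(S')$ only if $S$ and $S'$ are proportional.

*Example 2. Friedman's rule.* Take $B(S)=\operatorname{diag}(l_i^{-1/2})A^\tau$ on an open set where the eigenvalues are distinct and $A$ is chosen smoothly. The skew symmetry of $A^\tau dA$ gives $w_{ij}=l_j/(l_j-l_i)$ for $i\neq j$. Thus $v(S)$ has diagonal entries $1+\sum_{j\ne i}l_i/(l_i-l_j)$. It is not constant, so the rule is not pivotal.

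*Example 3. The correlation root.* Kessy *et al.* (2018) recommend standardizing the variables and then applying SRD to the correlation matrix. This rule is smooth and unit-free, but is not of the form in Theorem 2.2. Hence it is not pivotal.

*Example 4. Pivotal rules that are not triangular.* Let $G(t)$, $t>0$, be any continuous family of orthogonal matrices, and put

$$B(S)=B_L(GSG^\tau)G,\qquad G=G(|S|).$$

For constant $G$, the measure $\lambda_\Sigma$ is the measure $\lambda^L$ of $B_L$. Since $|M|=|\Sigma|/|S|$, the restriction of $\omega$ to $\{|S|\in J\}$ is then carried to the restriction of $\lambda^L$ to $\{|\Sigma|/|M|\in J\}$. So $\lambda_\Sigma=\lambda^L$ when $G$ is a step function, and by dominated convergence also when $G$ is continuous. Thus the unit-free assumption in Theorem 2.2 cannot be omitted.

## 3. Applications to the sphered sample and PP

Let $x_i=\mu+\Sigma^{1/2}y_i$, where $\Sigma\in\mathcal P$ and the $y_i$ are independent copies of a vector $y$. We use the following conditions.

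(C31) $y$ is spherically distributed and $P(y=0)=0$.

(C32) $E\|y\|^4<\infty$ and $\operatorname{Cov}(y)=I$.

The second part of (C32) only fixes the scale of $\Sigma$. We take $n\ge n_0=p(p+3)/2$, so that $\Sigma_n\in\mathcal P$ almost surely by Lemma 4.4. Let $P_{n,\Sigma}$ be the distribution of (1.1), which does not involve $\mu$. Let $Z_n^L$ be the sample sphered by $B_L$.

**THEOREM 3.1.** *Let $B$ be $C^1$ on $\mathcal P$. Assume* (C31), (C32) *and $E\|y\|^{p(p+1)}<\infty$. Then the following are equivalent.*

(i) *$P_{n,\Sigma}$ is free from $\Sigma$ for infinitely many $n$.*

(ii) *$y$ is normal or $B$ is pivotal.*

(iii) *There is an orthogonal $O$ such that $Z_n\overset d=OZ_n^L$ for all $\Sigma$ and all $n\ge n_0$.*

The next theorem gives the size of the remaining dependence on $\Sigma$ in the total variation distance $\|\cdot\|_{TV}$.

**THEOREM 3.2.** *Let $B$ be $C^1$ on an open set $\mathcal U$ on which $q_S$ is not constant. Let $k$ be the least integer for which $q_S^{(k)}$ is not constant on $\mathcal U$, so that $1\le k\le d$. Assume* (C31), (C32), *$E\|y\|^{2k}<\infty$, and that $y$ is not normal. If $\Sigma,\Sigma'\in\mathcal U$ and $q^{(k)}_\Sigma\ne q^{(k)}_{\Sigma'}$, then there are constants $0<c<C<\infty$ such that, for all large $n$,*

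$$c\,n^{-k/2}\le\|P_{n,\Sigma}-P_{n,\Sigma'}\|_{TV}\le C\,n^{-k/2}.$$

Together with Example 1 this gives the following.

**COROLLARY OF THEOREM 3.2.** *Assume* (C31), (C32) *and that $y$ is not normal. For SRD and any two non-proportional $\Sigma,\Sigma'\in\mathcal P$, the distance $\|P_{n,\Sigma}-P_{n,\Sigma'}\|_{TV}$ is of exact order $n^{-1/2}$.*

*Remark 3.1.* The global maximum of a PP index is invariant under rotations of $Z_n$, which is why Zhang's theorem holds for every rule. The index along the sphered axes, a maximum over sparse directions, and a local maximum reached from fixed starting directions need not be invariant. Under the conditions of Theorem 3.1, a pivotal rule allows exact $P$-values for all such statistics to be simulated at $\Sigma=I$. For a non-normal population and large $n$, no other $C^1$ rule allows this for all statistics.

## 4. Proofs

The proof of Theorem 2.1 rests on three lemmas. The first two show that the density of $\lambda_\Sigma$ is harmonic and is essentially the reciprocal of a polynomial. The third identifies the factors of that polynomial.

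**LEMMA 4.1.** *Let $B$ be $C^1$ near $S_0$. There is $\delta>0$ such that, for $\Sigma$ near $S_0$ and $\|M-I\|<\delta$, the equation $\Phi_\Sigma(S)=M$ has a unique solution $S(\Sigma,M)$. This solution is continuous, $S(\Sigma,I)=\Sigma$, and on $\|M-I\|<\delta$ the measure $\lambda_\Sigma$ has the $\omega$-density*

$$u_\Sigma(M)=|M|^{(p+1)/2}/q_{S(\Sigma,M)}(M).\tag{4.1}$$

*If $B$ is pivotal, this density equals $|M|^{(p+1)/2}/q_{S_0}(M)$ near $I$.*

PROOF. The derivative of $\Phi_\Sigma$ in the direction $WHW^\tau$ is $-\Xi_S(H)M-M\Xi_S(H)^\tau$, where $M=\Phi_\Sigma(S)$. The map $H\mapsto WHW^\tau$ has absolute determinant $|S|^{(p+1)/2}$. So the Jacobian of $\Phi_\Sigma$ relative to $\omega$ is the absolute value of $|M|^{-(p+1)/2}q_S(M)$.

Apply the implicit function theorem at $S=\Sigma=S_0$, $M=I$. There are no other solutions, because at any solution the eigenvalues of $S^{-1}\Sigma$ are close to one, so that $S$ is close to $S_0$. This proves (4.1).

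If $B$ is pivotal, the continuous functions $u_\Sigma$ coincide. Given $M$ near $I$, choose $\Sigma=\Psi_M(S_0)$. Then $S(\Sigma,M)=S_0$, which gives the last assertion. ∎

Let $\mathcal T=\mathcal P+i\mathcal S$. For an orthonormal basis $H_1,\ldots,H_d$ of $\mathcal S$ and $M=RR^\tau$, define

$$\mathcal Lu(M)=\sum_{a=1}^d\frac{d^2}{dt^2}\,u\{R(I+tH_a)R^\tau\}\Big|_{t=0}.$$

This is a second order operator with polynomial coefficients, and

$$\mathcal L(gh)=g\mathcal Lh+h\mathcal Lg+2\operatorname{tr}(M\nabla g\,M\nabla h).$$

**LEMMA 4.2.** *Under the conditions of Theorem 2.1, $q=q_S$ is the same for all $S\in\mathcal U$ and has no zero in $\mathcal T$. The measure $\lambda=\lambda_\Sigma$ has $\omega$-density $u=|M|^{(p+1)/2}/q$ on all of $\mathcal P$, and $\mathcal Lu=0$.*

PROOF. Lemma 4.1 shows that $q_S$ is constant on $\mathcal U$. Let $\kappa$ be an orthogonally invariant probability density relative to $\omega$, and put $K(M,M')=\kappa(M^{-1/2}M'M^{-1/2})$. This kernel is invariant under simultaneous congruence of its arguments. For $\phi\ge0$, substitute $M=\Phi_I(S)$ and $M'=\Phi_\Sigma(S)$. Fubini's theorem and pivotality give

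$$\iint K(M,M')\phi(M')\,\omega(dM')\lambda(dM)=\iint\kappa(\Sigma)\phi\{\Phi_\Sigma(S)\}\,\omega(d\Sigma)\omega(dS)=\int\phi\,d\lambda .$$

So, for every such $\kappa$, the measure $\lambda$ has the density

$$u(M')=\int K(M,M')\lambda(dM).\tag{4.2}$$

First take $\kappa(A)=c|A|^pe^{-\operatorname{tr}A}$. Then

$$u(M')=c|M'|^p\int|M|^{-p}e^{-\operatorname{tr}M^{-1}M'}\lambda(dM).$$

The integral is finite almost everywhere and decreasing in $M'$, hence finite on $\mathcal P$. So $u$ extends holomorphically to $\mathcal T$. By Lemma 4.1, $u^2q^2=|M|^{p+1}$ near $I$, and therefore on $\mathcal T$. Matrices in $\mathcal T$ are nonsingular. Thus $q$ has no zero there, and $u=|M|^{(p+1)/2}/q$ on $\mathcal P$.

Next let $H$ be uniform on the unit ball of $\mathcal S$, and let $\kappa$ be the density of $(I+tH)^{-1}$, $0<t<1$. By continuity, (4.2) gives

$$u(RR^\tau)=Eu\{R(I+tH)R^\tau\}$$

for every nonsingular $R$. The term of order $t^2$ gives $\mathcal Lu=0$. ∎

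The next lemma begins with standard facts about hyperbolic polynomials (cf. Gårding (1959)), whose short proofs we include. It also uses the biduality theorem (Gelfand *et al.* (1994), Chapter 1, Theorem 1.1) in the following form. Let $f$ be an irreducible homogeneous complex polynomial, and let $X^*$ be the Zariski closure of $\{c\nabla f(M):f(M)=0,\ c\in\mathbb C\}$. Then $X^*$ is irreducible, and $f(M)=0$ whenever $M$ annihilates the tangent space of $X^*$ at a nonzero smooth point.

**LEMMA 4.3.** *Let $f$ be an irreducible homogeneous polynomial on the complex symmetric matrices. Suppose that $f$ has no zero in $\mathcal T$ and divides $\operatorname{tr}\{(M\nabla f)^2\}$. Then $f$ is a constant multiple of $\Delta_V$ for a real subspace $V$.*

PROOF. *Step 1. Real zeros.* Normalize so that $f(I)=1$. By homogeneity, $f$ has no zero with definite imaginary part. So, for real $M$, the monic polynomial $t\mapsto f(M+tI)$ has only real roots, and $f$ has real coefficients. By irreducibility these roots are distinct for generic $M$. Division with remainder in the variable along $I$ now shows that every polynomial vanishing at the real zeros of $f$ is divisible by $f$.

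At a real zero $M$, the matrix $G=\nabla f(M)$ is semidefinite. For otherwise $\langle G,A\rangle=0$ for some $A\in\mathcal P$, and the implicit function theorem gives zeros $M+zA+s(z)G$ with $s(z)=O(z^2)$. For $z=i\varepsilon$ with $\varepsilon>0$ small, their imaginary part is positive definite, which is impossible.

Write $G=\pm R^2$ with $R\in\mathcal S$. Then $\|RMR\|^2=\operatorname{tr}\{(MG)^2\}=0$, so $GMG=0$. Hence for every $H\in\mathcal S$ there is a real polynomial $g_H$ with

$$\operatorname{tr}(H\,\nabla f\,M\,\nabla f)=f g_H.\tag{4.3}$$

*Step 2. The gradient has rank at most one.* Taking the gradient of (4.3) at a zero of $f$ gives

$$\nabla^2f\,[HGM+MGH]=g_HG-GHG.\tag{4.4}$$

Suppose that $G_0=\nabla f(M_0)$ has rank at least two at a real zero $M_0$. Let $G_0e=\eta e$ with $\|e\|=1$ and $\eta\ne0$, and put $H=-ee^\tau/\eta$. For small $t$, solve

$$\dot M=\theta(HGM+MGH),\qquad\dot\theta=-\theta^2g_H(M),\qquad M(0)=M_0,\quad\theta(0)=1,$$

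where $G=\nabla f(M)$. By (4.3), $\dot f=2\theta g_Hf$, so $f(M(t))=0$. By (4.4), the matrix $J=\theta G$ satisfies

$$\dot J=-JHJ,\qquad\frac d{dt}(JM)=JMJH=0 .$$

Thus $\dot M$ is constant, and

$$J(t)=G_0+\eta\Big(\frac1{1-t}-1\Big)ee^\tau .$$

Extend $M(t)$ affinely to all real $t$. The equation $f(M(t))=0$ and the linear dependence of $\nabla f(M(t))$ and $J(t)$ are algebraic conditions, so they hold for all $t\ne1$. Also, $\nabla f(M(t))\neq0$ for all but finitely many $t$. But $J(t)$ is indefinite for $t>1$, contrary to Step 1.

So the $2\times2$ minors of $\nabla f$ vanish at the real zeros. By Step 1 they vanish at all complex zeros.

*Step 3. Linearity.* We now have $X^*=\{yy^\tau:y\in\mathcal V\}$ for an irreducible algebraic cone $\mathcal V\subset\mathbb C^p$. Let $y\ne0$ be a smooth point of $\mathcal V$, with tangent space $T_y$. Note that $y\in T_y$. By biduality,

$$f(M)=0\quad\text{whenever } w^\tau My=0\text{ for all }w\in T_y.\tag{4.5}$$

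We claim that $\bar y\in T_y$. If not, there is a vector $z$ with $w^\tau z=0$ on $T_y$ and $\bar y^\tau z=\bar y^\tau y$. Moreover, $y=a+ib$ with $a,b$ real and linearly independent. Put $\zeta=-i(z-y)$. From $\bar y^\tau\zeta=0$ we get $b^\tau\operatorname{Re}\zeta=a^\tau\operatorname{Im}\zeta$. This is the condition for the existence of $K\in\mathcal S$ with $Ka=\operatorname{Re}\zeta$ and $Kb=\operatorname{Im}\zeta$. Then $(I+iK)y=z$, and (4.5) gives a zero of $f$ in $\mathcal T$. This proves the claim.

Let $y(\xi)$, with $\xi$ near $0\in\mathbb C^r$, be a holomorphic chart of $\mathcal V$. The function

$$\overline{y(\bar\xi')}\wedge\partial_1y(\xi)\wedge\cdots\wedge\partial_ry(\xi)$$

is holomorphic in $(\xi,\xi')$ and vanishes for $\xi'=\bar\xi$. Hence it vanishes identically. By irreducibility $\overline{\mathcal V}\subset T_{y(0)}$, and equality holds because the dimensions agree. So $\mathcal V$ is linear and equal to its conjugate, that is, it is the complexification of a real subspace $V$.

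By (4.5), $f$ vanishes wherever $\Delta_V$ does. Both polynomials are irreducible, so they are proportional. ∎

PROOF OF THEOREM 2.1. *Step 1. Factorization.* Let $q=f^mg$, where $m\ge1$ and $f$ is irreducible over $\mathbb C$ and divides neither $g$ nor $|M|$. Put $h=|M|^{(p+1)/2}/g$. By Lemma 4.2,

$$0=f^{m+2}h^{-1}\mathcal L(f^{-m}h)=m(m+1)\operatorname{tr}\{(M\nabla f)^2\}+f\,h_1,$$

where $h_1$ is rational with denominator a power of $g|M|$. So Lemma 4.3 applies to $f$. Consequently

$$u=\prod_V\Delta_V^{-s_V},$$

where $V$ runs over $R^p$ and finitely many proper nonzero subspaces, and $s_V$ is a positive integer for the latter.

*Step 2. The subspaces are nested.* Let $k_V=\dim V$ and $M=RR^\tau$, and let $P_V$ be the orthogonal projector onto $R^\tau V$. Then

$$\log\Delta_V\{R(I+H)R^\tau\}=\log\Delta_V(M)+\langle P_V,H\rangle-\tfrac12\|P_VHP_V\|^2+O(\|H\|^3).$$

So the equation $\mathcal Lu=0$ becomes

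$$\Big\|\sum_Vs_VP_V\Big\|^2+\sum_Vs_V\frac{k_V(k_V+1)}2=0.\tag{4.6}$$

Hence the sum of $s_Vs_{V'}\operatorname{tr}P_VP_{V'}$ over pairs of proper subspaces does not depend on $R$.

For a generic orthogonal $A$, each $A^\tau V$ projects bijectively onto the first $k_V$ coordinates. Take $R=A\operatorname{diag}(t^p,\ldots,t)$ and let $t\to\infty$. Each $P_V$ tends to the projector onto those coordinates, so $\operatorname{tr}P_VP_{V'}\to\min(k_V,k_{V'})$. But always $\operatorname{tr}P_VP_{V'}\le\min(k_V,k_{V'})$, with equality only for nested subspaces. Since the weights are positive, all the subspaces are nested.

Replacing $B$ by $O^\tau B$ for a suitable orthogonal $O$, we may assume that $u=\prod_k\Delta_k^{-s_k}$, where $s_1,\ldots,s_{p-1}$ are nonnegative integers. Put

$$\sigma_i=\sum_{k\ge i}s_k,\qquad\rho_i=\frac{p+1}2-i .$$

The sequence $\sigma_i$ is nonincreasing. Its sum is zero because $u$ is homogeneous of degree zero. Equation (4.6) now reads

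$$\sum_i\sigma_i(\sigma_i-\rho_i)=0.\tag{4.7}$$

*Step 3. No minor is missing.* Divide $\{1,\ldots,p\}$ into the maximal blocks on which $\sigma_i$ is constant. Let their sizes be $p_1,\ldots,p_r$ and the values be $a_1>\cdots>a_r$. Let $M$ be block diagonal, with real symmetric nonsingular blocks $M_j$, not necessarily definite. Then

$$q(M)=\prod_j|M_j|^{a_j+(p+1)/2}\neq0,$$

the exponents being integers. Replacing each $M_j$ by $t^{a_j}M_j$ multiplies $q(M)$ by $t^b$, where, by (4.7),

$$b=\sum_i\sigma_i\Big(\sigma_i+\frac{p+1}2\Big)=\sum_i\sigma_i(p+1-i).$$

Fix $S\in\mathcal U$, and partition $\Xi=\Xi_S(H)$ into blocks $\Xi_{jk}$. Make the same replacement in the determinant (2.1), and divide the row belonging to the entry $(i,l)$, $i\le l$, by $t^{\sigma_i}$. The total divisor is $t^b$, so the determinant remains equal to $q(M)$. Letting $t\to\infty$, we find that the map

$$H\mapsto\Big((M_j\Xi_{kj}^\tau)_{j<k},\ (\Xi_{jj}M_j+M_j\Xi_{jj}^\tau)_j\Big)$$

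is bijective.

Let $\mathcal H=\{H:\Xi_{kj}=0\text{ for all }j<k\}$, a space which does not depend on $M$. It has dimension $\sum p_j(p_j+1)/2$. For every choice of nonsingular symmetric $M_j$, the map $H\mapsto(\Xi_{jj}M_j+M_j\Xi_{jj}^\tau)_j$ sends it onto the block diagonal symmetric matrices.

Suppose that some $p_j\ge2$. Then $\dim\mathcal H<\sum p_j^2$, so there are square matrices $C_j$, not all zero, with $\sum\operatorname{tr}C_j\Xi_{jj}=0$ on $\mathcal H$. By a theorem of Frobenius (see Taussky and Zassenhaus (1959)), every real square matrix is a product of two real symmetric matrices, the first of which is nonsingular. Write $C_j=M_jN_j$ in this way. Then, on $\mathcal H$,

$$\sum_j\operatorname{tr}N_j(\Xi_{jj}M_j+M_j\Xi_{jj}^\tau)=2\sum_j\operatorname{tr}C_j\Xi_{jj}=0 .$$

The $N_j$ are not all zero, so this contradicts surjectivity. Hence all $p_j=1$, and $s_k\ge1$ for $k<p$.

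*Step 4. The exponents.* Now $\sigma_i$ is strictly decreasing, and $\sigma_i-\rho_i$ is nonincreasing with sum zero. By (4.7),

$$\sum_{i<l}(\sigma_i-\sigma_l)\{(\sigma_i-\rho_i)-(\sigma_l-\rho_l)\}=0 .$$

All terms are nonnegative. Therefore $\sigma=\rho$, which says that $q=\prod_k\Delta_k$.

It remains to check that $B_L$ has the same polynomial. For this rule, $\Xi$ ranges over the lower triangular matrices. Let $M=CC^\tau$, where $C$ is lower triangular with diagonal entries $c_i>0$. Then $\Xi M+M\Xi^\tau=C(\tilde\Xi+\tilde\Xi^\tau)C^\tau$ with $\tilde\Xi=C^{-1}\Xi C$. So (2.1) equals

$$\prod_ic_i^{p+1}\prod_{i>j}\frac{c_j}{c_i}=\prod_k\Delta_k(M).$$

By Lemma 4.2, the two rules have the same measure $\lambda$. ∎

PROOF OF PROPOSITION 2.1. Necessity follows from Lemma 4.1. Conversely, let $q_S=q$ for all $S$, and fix $M\in\mathcal P$ with extreme eigenvalues $a\le b$. Since $aS\le\Psi_M(S)\le bS$, the map $\Psi_M:\mathcal P\to\mathcal P$ is proper. In the same way, $\Psi_{(1-t)I+tM}$ is a proper homotopy from the identity to $\Psi_M$. So $\Psi_M$ has degree one and is onto.

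Its Jacobian is the constant $q(M)$, which is nonzero by Sard's theorem. A proper local diffeomorphism of the convex set $\mathcal P$ to itself is a covering, hence a bijection. Now $\Psi_M(S)=\Sigma$ iff $\Phi_\Sigma(S)=M$, so $\Phi_\Sigma$ is also a bijection. By the Jacobian formula in the proof of Lemma 4.1, $\lambda_\Sigma$ has $\omega$-density $|M|^{(p+1)/2}/q(M)$ for every $\Sigma$. ∎

PROOF OF THEOREM 2.2. The displayed rules are pivotal because $B_L$ is. Conversely, by Theorem 2.1 we may assume that $q_S=\prod_k\Delta_k$. Fix $S$, write $B=B(S)$, and let $U_k$ be the span of the first $k$ rows of $B$. Let $e_1,\ldots,e_p$ be the coordinate vectors. For $i\ne j$ put

$$D=e_ie_i^\tau-e_je_j^\tau,\qquad N_t=e_ie_j^\tau+e_je_i^\tau+t\sum_{l\ne i,j}e_le_l^\tau .$$

Differentiating $W(e^{sD}Se^{sD})=e^{sD}W(S)$ at $s=0$ shows that $BDB^{-1}=\Xi_S(H)$ for some $H\ne0$. Since $DN_t+N_tD=0$, this $H$ lies in the kernel of the map in (2.1) for $M=BN_tB^\tau$. Hence, for some $k$, the polynomial $t\mapsto\Delta_k(BN_tB^\tau)$ is identically zero. That is, the form $N_t$ is degenerate on $U_k$ for every $t$.

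The coefficient of $t$ in $N_t$ is a nonnegative form whose null space in $U_k$ is $U_k\cap\operatorname{span}(e_i,e_j)$. If this intersection were zero, or if $2x_ix_j$ were nondegenerate on it, then $N_t$ would be nondegenerate on $U_k$ for large $t$. So the intersection is the line through $e_i$ or the line through $e_j$.

It follows that the numbers $k(i)=\min\{k:e_i\in U_k\}$ are distinct, and so they form a permutation of $1,\ldots,p$. Thus $B\Pi^\tau$ is lower triangular for a permutation matrix $\Pi$, and

$$B(S)=JB_L(\Pi S\Pi^\tau)\Pi$$

for a diagonal matrix $J$ of signs. The pair $(J,\Pi)$ is unique for each $S$. The finitely many sets on which it is constant are closed and disjoint. Since $\mathcal P$ is connected, the pair does not depend on $S$. ∎

PROOF OF PROPOSITION 2.2. The assumption makes $\lambda_I$ invariant under $M\mapsto\Pi M\Pi^\tau$. If $B$ were pivotal, the same would be true of $\prod_k\Delta_k(O^\tau MO)$. By unique factorization, every $\Pi$ would preserve the span of the first $k$ columns of $O$, for each $k$. The matrices $O^\tau\Pi O$ would then be triangular and orthogonal, hence diagonal. But permutations do not all commute when $p\ge3$. ∎

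For the results of Section 3, let $T$ be the sample covariance of $y_1,\ldots,y_n$. Put $Y^c=(y_1-\bar y,\ldots,y_n-\bar y)$ and $Z^0=T^{-1/2}Y^c$, where $\bar y$ is now the sample mean.

**LEMMA 4.4.** *Assume* (C31) *and $n\ge n_0$. Then $T$ has an orthogonally invariant $\omega$-density $g_n$. For every measurable $\psi$ with $|\psi|\le1$ there is a function $\Gamma_\psi$, bounded by one, with $\Gamma_\psi(T^{-1})=E\{\psi(Z^0)\mid T\}$ and such that, for every rule and every $\Sigma$,*

$$\int\psi\,dP_{n,\Sigma}=\int\Gamma_\psi(M)\,g_n(M^{-1})\,\lambda_\Sigma(dM).\tag{4.8}$$

PROOF. Given the radii $\|y_i\|$, the matrix $T$ is an analytic function on a connected product of spheres. If its differential is onto at one point, it is onto almost everywhere, and $T$ has a density. A matrix $H$ is orthogonal to the range of the differential iff $Hy_i-H\bar y$ is parallel to $y_i$ for all $i$.

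Consider the $n_0$-dimensional space of pairs $(H,h)\in\mathcal S\times R^p$. If $Hy-h$ is parallel to $y$ on a whole sphere about the origin, then $y^\tau Hy-2h^\tau y$ is constant there, so $(H,h)$ is a multiple of $(I,0)$. We can therefore choose $y_1,\ldots,y_{n_0-1}$ successively so that the conditions "$Hy_i-h$ is parallel to $y_i$" leave only these multiples. Choose the remaining points so that $\bar y\ne0$. Then $h=H\bar y$ forces $H=0$. This proves that $g_n$ exists, and by sphericity it can be taken invariant.

Let $\pi(T,\cdot)$ be the conditional distribution of $Y^c$ given $T$. After averaging over the orthogonal group, we may assume that $\pi(OTO^\tau,\cdot)$ is the image of $\pi(T,\cdot)$ under $O$, for all $O$ and $T$. For nonsingular $R$, the integral

$$\int\psi(RY)\,\pi\{(R^\tau R)^{-1},dY\}$$

is then unchanged when $R$ is replaced by $RO$. So it is a function $\Gamma_\psi$ of $RR^\tau$. The choice $R=T^{-1/2}$ gives the stated conditional expectation.

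Finally, put $S=\Sigma^{1/2}T\Sigma^{1/2}$ and $R=B(S)\Sigma^{1/2}$. Then $Z_n=RY^c$, $R^\tau R=T^{-1}$ and $RR^\tau=\Phi_\Sigma(S)$. The $\omega$-density of $S$ is $g_n(T)=g_n\{\Phi_\Sigma(S)^{-1}\}$. This gives (4.8). ∎

PROOF OF THEOREM 3.1. If $B$ is pivotal, (iii) follows from Theorem 2.1 and (4.8). If $y$ is normal, it is a standard fact that $Z^0$ is independent of $T$ and has an orthogonally invariant distribution. For every rule, $Z_n$ is $Z^0$ premultiplied by an orthogonal matrix that is a function of $T$. So $Z_n\overset d=Z^0$, and (iii) holds again. Thus (ii) implies (iii).

By (4.8) and the pivotality of $B_L$, (iii) implies (i). If (ii) fails, then $q_S$ is not constant by Proposition 2.1. Theorem 3.2, proved next, shows that (i) fails. ∎

PROOF OF THEOREM 3.2. *Step 1. Expansion.* Put $r=q^{(k)}_{\Sigma'}-q^{(k)}_\Sigma$. This is the lowest term at $I$ of the homogeneous polynomial $q_{\Sigma'}-q_\Sigma$, so $r(H+tI)=r(H)$ for all $t$. Hence $r$ is not identically zero on the space $\mathcal S_0$ of traceless symmetric matrices.

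The terms of $q_S(I+H)$ of degree less than $k$ do not depend on $S\in\mathcal U$, and all coefficients are continuous in $S$. By (4.1),

$$u_\Sigma(I+H)-u_{\Sigma'}(I+H)=r(H)+o(\|H\|^k).$$

Let $U_n=\sqrt n(T-I)$. For centred i.i.d. summands with a finite moment of order $\max(k,2)$, the $k$-th absolute powers of their sums divided by $\sqrt n$ are uniformly integrable (Gut (2013), Section 7.5). Applying this to $y_iy_i^\tau-I$, and with $2k$ in place of $k$ to $y_i$, shows that $\|U_n\|^k$ is uniformly integrable.

The measure $g_n(M^{-1})\lambda_\Sigma(dM)$ gives the invariant set $\{\|M-I\|\ge\delta\}$ the mass $P(\|T^{-1}-I\|\ge\delta)$, which is therefore $o(n^{-k/2})$. The same is true for $\Sigma'$. It follows from (4.8) that

$$n^{k/2}\int\psi\,d(P_{n,\Sigma}-P_{n,\Sigma'})=E\{\psi(Z^0)\,r(-U_n)\}+o(1),\tag{4.9}$$

uniformly for $|\psi|\le1$. This gives the upper bound.

*Step 2. A statistic of the sphered sample.* Put $s=\|y\|^2$ and $Q(z)=zz^\tau-\|z\|^2I/p$. Let $\chi$ be smooth with compact support in $(0,\infty)$. With $z_i$ the columns of $Z^0$, define

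$$F_n=n^{-1/2}\sum_i\chi(\|z_i\|^2)Q(z_i).$$

By sphericity, for $H\in\mathcal S_0$ and $K\in\mathcal S$,

$$E\{(y^\tau Hy)(y^\tau Ky)\mid s\}=\frac{2s^2\langle H,K\rangle}{p(p+2)}.\tag{4.10}$$

Expand $F_n$ in $(T^{-1/2},\bar y)$ about $(I,0)$. The second derivatives of each summand are uniformly bounded near that point. The expected derivative in $\bar y$ vanishes by symmetry, and (4.10) gives the expected derivative in $T^{-1/2}$. The result is

$$F_n=n^{-1/2}\sum_i\{\chi(\|y_i\|^2)-\beta\}Q(y_i)+o_p(1),\qquad\beta=\frac{E\{2s^2\chi'(s)+(p+2)s\chi(s)\}}{p(p+2)}.$$

The traceless part of $U_n$ is $n^{-1/2}\sum Q(y_i)+o_p(1)$. So $F_n$ and this traceless part converge jointly to a centred normal pair $(F,U)$ of matrices in $\mathcal S_0$.

Suppose that

$$E[\{\chi(s)-\beta\}s^2]\ne0.\tag{4.11}$$

By (4.10), $F$ is then nondegenerate on $\mathcal S_0$, and $U=\theta F+U'$ with a scalar $\theta\ne0$ and $U'$ independent of $F$. Hence $E\{r(-U)\mid F\}$ is a polynomial in $F$ with nonzero leading part $(-\theta)^kr(F)$. Let $\psi_0$ be this polynomial truncated to $[-1,1]$, and take $\psi(Z^0)=\psi_0(F_n)$. The right side of (4.9) tends to $E\{\psi_0(F)r(-U)\}>0$. This gives the lower bound.

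*Step 3. Choice of $\chi$.* We use a radial form of Stein's characterization of the normal distribution. Suppose that (4.11) fails for every $\chi$. With $\eta(s)=s^2\chi(s)$ and $c=Es^2/\{p(p+2)\}$, this says that

$$E\eta(s)=c\,E\{2\eta'(s)+(p-2)\eta(s)/s\}$$

for all smooth $\eta$ with compact support in $(0,\infty)$. So the distribution of $s$ solves a first order linear differential equation in the weak sense. Its solutions on $(0,\infty)$ are the multiples of $s^{p/2-1}e^{-s/(2c)}$. Since $P(s=0)=0$, we get $s\sim c\chi_p^2$. Then $y$ is normal, contrary to assumption. ∎
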